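# A Turnpike Dichotomy for the Kelly–Breiman Gambler

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a gambler who plays $n$ independent rounds of a favorable game with finitely many outcomes and maximizes the expected utility of terminal wealth. His relative risk aversion lies in a given compact subinterval of $(0,\infty)$, and no asymptotic form is imposed on the utility. We give a necessary and sufficient condition, on the one-round game and this interval, for the following to hold uniformly over utilities and initial wealths: at all but a vanishing fraction of the stages, the optimal policy is close to a myopic power-utility policy, whose exponent may vary along the path. The condition holds in complete games, and whenever the interval lies on one side of 1. The conclusion also holds in every game if risk aversion is at most 1 at low wealth and at least 1 at high wealth. When the condition fails, there are a utility and initial wealths for which log wealth is trapped near a deterministic line and the policy is nonmyopic throughout. This can happen with a single three-outcome bet.

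**Keywords:** stochastic dynamic programming; gambling; myopic policy; turnpike theorem

## 1. INTRODUCTION AND REVIEW OF PREVIOUS RESEARCH

Kelly [13] found that a gambler who wins even-money bets with probability $p>1/2$ makes his capital grow fastest by always staking the fraction $2p-1$. Bellman and Kalaba [2] derived this rule from the terminal utility $\log x$, and Breiman [4] treated games with many outcomes and simultaneous bets. Power utilities also give myopic policies (Mossin [17]). Cetinkaya and Parlar [5] observed that myopia is lost for the utility $\log(b+x)$, and they proposed studying nonmyopic policies in Breiman's games. This raises a general question: how nonmyopic can an optimal gambler be?

The known answers are turnpike theorems (Leland [16], Hakansson [11], Cox and Huang [7], Dybvig, Rogers, and Back [8]). If the utility resembles a power at large wealth, the *opening* bets approach those of that power as the horizon grows. Huberman and Ross [12] tied this convergence to regular variation of marginal utility. Rates are given by Bian and Zheng [3] and Yamamichi [20].

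The closest work is that of Guasoni, Kardaras, Robertson, and Xing [10]. Their markets are much more general than ours, but they assume a growing safe asset and asymptotically power marginal utility. They obtain convergence over the whole horizon under an auxiliary "myopic" probability. Under the true probability they obtain it on a fixed initial window, except when the limiting utility is logarithmic. We study the whole horizon under the true probability, with no asymptotic assumption.

Each round has outcomes $i=1,\dots,m$ with probabilities $p_i>0$. A *bet* is a vector $r$ which multiplies wealth by $r_i$ in outcome $i$. We write $Er=\sum p_ir_i$ and apply functions coordinatewise. A *game* is a compact convex set $K\subset[0,\infty)^m$ of bets. We assume that $K$ contains $\mathbf 1=(1,\dots,1)$, contains a bet with $Er>1$, and contains no constant vector larger than $\mathbf 1$.

Fix $I=[\eta_-,\eta_+]\subset(-\infty,1)$. Let $\mathcal U(I)$ consist of the differentiable utilities with $U'>0$ for which all difference quotients of
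$$g(y)=\log\big(e^yU'(e^y)\big)$$
lie in $I$. For smooth $U$, this says that relative risk aversion lies in $[1-\eta_+,1-\eta_-]$. We put $U(0)=U(0+)$. With $t$ counting the rounds already played, the optimality equation is
$$V_n=U,\qquad V_t(x)=TV_{t+1}(x):=\max_{r\in K}E\,V_{t+1}(xr). \tag{1}$$

For $\eta<1$, let $R(\eta)$ be the optimal bet for $\varphi_\eta(x)=(x^\eta-1)/\eta$, where $\varphi_0=\log$. Put
$$a(\eta)=E\log R(\eta),\qquad \Lambda(\eta)=\log E\,R(\eta)^\eta,\qquad \sigma(\eta_1,\eta_2)=\frac{\Lambda(\eta_2)-\Lambda(\eta_1)}{\eta_2-\eta_1}.$$
We call a pair $\eta_1<\eta_2$ a **trap** if
$$a(\eta_2)<\sigma(\eta_1,\eta_2)<a(\eta_1). \tag{2}$$

A *position* $(t,y)$ consists of a stage and a log wealth. It is **$(\varepsilon,L)$-myopic** if $t+L\le n$ and, for some $\eta\in I$, the next $L$ optimal bets are at distance less than $\varepsilon$ from $R(\eta)$, whatever the outcomes. Let $y_t=\log X_t$ be the optimal log wealth. Let $N=N(\varepsilon,L)$ count the stages $t<n$ at which $(t,y_t)$ is not $(\varepsilon,L)$-myopic.

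Our main result, Theorem 4, is that

> $EN/n\to0$ for all $\varepsilon$ and $L$, uniformly over $U\in\mathcal U(I)$ and initial wealth, **if and only if** $I$ contains no trap.

Theorem 3 describes the new behavior that appears in a trap. A gambler whose utility is a sum of two powers is pushed from both sides toward the moving wealth level at which the two terms balance, and he stays near it until the end.

The class $\mathcal U(I)$ excludes $\log(b+x)$, whose risk aversion vanishes at zero wealth. For the two-outcome game of [5], Theorem 1 gives a separate bound that covers this utility too.

We borrow the myopic probability from Kramkov and Sîrbu [15] and from [10]. Viewing the problem from the gambler's current position is the method of the environment seen from the particle (Kozlov [14]). The measures in Section 5.1 resemble the representing measures of Musiela and Zariphopoulou [18] and Geng and Zariphopoulou [9]. The slope $\sigma$ is the analogue of the Rankine–Hugoniot speed of a shock.

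## 2. SINGLE-STAGE PROBLEM AND TWO-OUTCOME GAME

Unless stated otherwise, $B$ and $C$ depend only on the game and $I$, and $C$ may change from line to line.

### 2.1. Single-Stage Problem

Inheritance of bounds on risk aversion, as in part (b) below, is known; compare Neave [19] and [15].

**LEMMA 1:** Let $U\in\mathcal U(I)$ and $x>0$.

(a) The optimal bet $r$ is the unique positive vector in $K$ such that
$$\sum_i\rho_i\frac{r_i'}{r_i}\le1\quad\text{for all }r'\in K,\qquad\text{where }\rho_i=\frac{p_ir_iU'(xr_i)}{E[rU'(xr)]}. \tag{3}$$
It is not constant, $|\log r_i|\le B$, and $\rho_i\ge e^{-B}$.

(b) $TU\in\mathcal U(I)$ and $(TU)'(x)=E[rU'(xr)]$.

(c) If $\eta<1$ and $U'(x)\ge x^{\eta-1}$ for all $x$, then $(TU)'(x)\ge e^{\Lambda(\eta)}x^{\eta-1}$ for all $x$.

**PROOF:** (a) Since $U$ is strictly concave and $U'(0+)=\infty$, the maximizer is unique, and mixing with $\mathbf 1$ shows that it is positive. Condition (3) is its first-order condition. A constant solution would give $Er'\le1$ for all $r'\in K$, which is excluded.

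Taking $r'=\mathbf 1$ gives $E[U'(xr)(1-r)]\le0$. Hence $p_iU'(xr_i)(1-r_i)\le CU'(x)$ whenever $r_i<1$. As $U'(xr_i)\ge r_i^{\eta_+-1}U'(x)$ in that case, $r_i$ is bounded away from zero. The bound on $\rho_i$ follows because $g$ is Lipschitz.

(b) Integrating the bounds on $g$ gives, for all $x,\lambda>0$,
$$xU'(x)\,\varphi_{\eta_-}(\lambda)\le U(\lambda x)-U(x)\le xU'(x)\,\varphi_{\eta_+}(\lambda).$$
Put $M(x)=E[xrU'(xr)]$. Using the bet $r$ at wealth $\lambda x$ shows that
$$TU(\lambda x)-TU(x)\ge M(x)\varphi_{\eta_-}(\lambda).$$
If $r'$ is optimal at $\lambda x$, then Jensen's inequality and (3) give
$$TU(\lambda x)-TU(x)\le M(x)\sum_i\rho_i\varphi_{\eta_+}(\lambda r'_i/r_i)\le M(x)\varphi_{\eta_+}(\lambda).$$
Thus $x(TU)'(x)=M(x)$, and $TU$ is a convex function of $\varphi_{\eta_-}(x)$ and a concave function of $\varphi_{\eta_+}(x)$. So $M(x)x^{-\eta_-}$ is nondecreasing and $M(x)x^{-\eta_+}$ is nonincreasing, as required.

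(c) Write $R=R(\eta)$. Its weights in (3) are $\rho_i(\eta)=p_iR_i^\eta e^{-\Lambda(\eta)}$. By (b) and (3),
$$(TU)'(x)\ge E[R\,U'(xr)]\ge x^{\eta-1}e^{\Lambda(\eta)}\sum_i\rho_i(\eta)(r_i/R_i)^{\eta-1}.$$
The last sum is at least 1, by Jensen's inequality and (3) for $R$. ■

Put $c(\eta)=\sum_i\rho_i(\eta)\log R_i(\eta)$. Call the game *complete* if there are prices $\pi_i>0$ with $p_iR_i(\eta)^{\eta-1}=e^{\Lambda(\eta)}\pi_i$ for all $\eta$. This holds for the horse race $K=\{r\ge0:\sum\pi_ir_i=1\}$ and for the game of [5].

**LEMMA 2:** The function $\Lambda$ is strictly convex, and $c(\eta_1)<\sigma(\eta_1,\eta_2)<c(\eta_2)$ for $\eta_1<\eta_2$. Every trap satisfies $\eta_1<0<\eta_2$. A complete game has no trap.

**PROOF:** Let $\eta\ne\theta$, $R=R(\eta)$, and $R'=R(\theta)$. By (3),
$$e^{\Lambda(\eta)}\ge E[R^{\eta-1}R']=e^{\Lambda(\theta)}\sum_i\rho_i(\theta)(R_i/R_i')^{\eta-1}(R_i')^{\eta-\theta}.$$
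Apply Jensen's inequality, and note that $\sum\rho_i(\theta)\log(R_i/R'_i)\le0$ by (3). This gives
$$\Lambda(\eta)\ge\Lambda(\theta)+(\eta-\theta)c(\theta).$$
Equality would force both $R/R'$ and $R'$ to be constant. The inequality is therefore strict, which proves the first assertion.

The convex function $\theta\mapsto\log E R(\eta)^\theta$ has slope $a(\eta)$ at $0$ and slope $c(\eta)$ at $\eta$. Hence $\eta_1\ge0$ implies $a(\eta_1)\le c(\eta_1)<\sigma$, and $\eta_2\le0$ implies $a(\eta_2)\ge c(\eta_2)>\sigma$. Either conclusion contradicts (2).

In a complete game, $(1-\eta)a(\eta)+\Lambda(\eta)=E\log(p/\pi)$ for all $\eta$. Also, $\Lambda(\eta_j)-\eta_j\sigma$ is the same for $j=1,2$. Hence so is $(1-\eta_j)(a(\eta_j)-\sigma)$, which rules out (2). ■

The *profile* of a utility at $y$ is the function $z\mapsto g(y+z)-g(y)$. Profiles form a space $\mathcal F$ that is compact under locally uniform convergence. By the uniqueness in Lemma 1(a), the bet $r$, the weights $\rho$, and the profile of $TU$ at $y$ are continuous functions of the profile of $U$ at $y$.

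**LEMMA 3:** Let $r$ be optimal for $U\in\mathcal U(I)$ at $e^y$. Suppose that $U$ has the same profile $f$ at all the points $y+\log r_i$. Then $\eta=\lim_{z\to\infty}f(z)/z$ exists in $I$, $r=R(\eta)$, and $\rho=\rho(\eta)$. Moreover, for all $z$, $i$, and $j$,
$$f(z+h)=f(z)+\eta h\quad\text{for }h=\log\frac{R_i(\eta)}{R_j(\eta)},\qquad |f(z)-\eta z|\le C_0, \tag{4}$$
where $C_0=2B(\eta_+-\eta_-)$.

**PROOF:** For $h=\log(r_i/r_j)$, equality of the profiles says that $f(z+h)=f(z)+f(h)$. At least one such $h$ is nonzero. For each nonzero one, $f(z)-zf(h)/h$ is periodic, with period $|h|\le2B$. Hence all the ratios $f(h)/h$ equal $\eta$, and $|f(z)-\eta z|\le C_0$. It follows that $r_iU'(e^yr_i)$ is proportional to $r_i^\eta$. So $r$ satisfies (3) for $\varphi_\eta$. ■

### 2.2. Two-Outcome Game

Here the gambler stakes a fraction $\alpha_t\in[0,1]$ at even odds and wins with probability $p=1-q\in(1/2,1)$. After ruin we set $\alpha_t=1$.

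**THEOREM 1:** Let $U$ be continuous, strictly increasing, and strictly concave on $[0,\infty)$, with $U(0)=-\infty$ allowed. For every initial wealth $x>0$, the optimal stakes satisfy
$$E\sum_{t=0}^{n-2}|\alpha_{t+1}-\alpha_t|\le C_p\sqrt n,$$
where $C_p$ depends only on $p$.

**PROOF:** We use the martingale method of Cox and Huang [6]. Temporarily allow stakes in $[-1,1]$. The attainable terminal wealths are then the nonnegative random variables with mean $x$ under a fair coin.

Let $S_t$ count the wins. The optimizer is unique, so by symmetry it has the form $h(S_n)$. Exchanging the payoffs of two paths shows that $h$ is nondecreasing. Thus $X_t$ is the fair-coin conditional mean of $h(S_n)$, and the stakes are functions $\alpha_t(S_t)$ with values in $[0,1]$.

Give each path the probability $2^{-n}h(S_n)/x$. This law is exchangeable, and its conditional win probability is $\rho=(1+\alpha_t)/2$. Let $\alpha^\pm$ be the next stake after a win or a loss.

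Suppose $\rho<1$. Exchangeability shows that $\alpha_t$ lies between $\alpha^+$ and $\alpha^-$. The sum of the remaining $n-t$ win indicators has nonnegative variance, so their pairwise covariance is at least $-\rho(1-\rho)/(n-t-1)$. This gives
$$\alpha^+-\alpha^-\ge-2/(n-t-1).$$
If $\rho=1$, or after ruin, then $\alpha_t=\alpha^+=\alpha^-=1$. Consequently
$$E|\alpha_{t+1}-\alpha_t|\le E[\alpha_{t+1}(S_t+1)-\alpha_{t+1}(S_t)]+\frac4{n-t-1}\le\max_jP(S_t=j)+\frac4{n-t-1}.$$
The last step is summation by parts, using unimodality of the binomial law. The maximum is $O((t+1)^{-1/2})$, and summing over $t$ finishes the proof. ■

For $U=\log(b+x)$, the same method gives $h(j)=\big(\lambda(2p)^j(2q)^{n-j}-b\big)^+$, with $\lambda$ fixed by the budget. This differs from the table in [5, Theorem 2], which we do not use. The value listed there for moderate $p$ requires wealth $(b+x)(2q)^n-b$ after $n$ losses, and this is negative for large $n$.

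## 3. THE $n$-STAGE PROBLEM UNDER THE MYOPIC PROBABILITY

Let $V_t\in\mathcal U(I)$ satisfy $V_t=TV_{t+1}$ for $t<n$, where $n=\infty$ is allowed. Write $g_t$ for the function $g$ belonging to $V_t$, and $f_s$ for the profile of $V_s$ at $y_s$.

Starting from $(t,y)$, let $Q=Q_{t,y}$ be the law under which each outcome is drawn with the current weights $\rho$. By Lemma 1(b),
$$\rho_i=p_i\exp\{g_{s+1}(y_s+\log r_i)-g_s(y_s)\}. \tag{5}$$
So the density of $Q$ with respect to $P$, up to stage $s$, is proportional to $X_sV_s'(X_s)$.

For $f\in\mathcal F$ put $w_z(f)=\int_0^ze^{f(u)}du$. Enumerate the nonzero rationals as $z_1,z_2,\dots$, and let $M_k=\max_{\mathcal F}|w_{z_k}|$. Then
$$d(f,f')^2=\sum_k2^{-k}M_k^{-2}\big(w_{z_k}(f)-w_{z_k}(f')\big)^2$$
defines a metric for $\mathcal F$. The *defect* at stage $s$ is $\Delta_s=\sum_id(f_{s+1}^{i},f_s)^2$, where $f^i_{s+1}$ is the profile that follows outcome $i$.

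We also compare $X_s$ with the optimal wealth $X'_s$ that starts from $(t,y+z)$ and sees the same outcomes. Put
$$u_s=\frac{X'_s}{X_s},\qquad v_s=\frac{V_s'(X_s')}{V'_s(X_s)}=\psi_s(u_s),\qquad\text{where }\psi_s(u)=\frac{e^{f_s(\log u)}}{u}.$$
On logarithmic scales, $\psi_s$ has slopes in $[\eta_--1,\eta_+-1]$. In particular it is decreasing.

**LEMMA 4:** Under $Q$, the following hold.

(a) Each $w_z(f_s)$ is a bounded supermartingale, and $E^Q\sum_s\Delta_s\le C$.

(b) The processes $u_s$ and $v_s$ are supermartingales, and $u_sv_s/(u_tv_t)$ is the density process of $Q_{t,y+z}$ with respect to $Q$.

(c) Put $\Gamma=2-\eta_-$. For each $z$ and each $\lambda\ge1$, with probability at least $1-2/\lambda$,
$$f_s(z)\le f_t(z)+\Gamma\log\lambda\qquad\text{for all }s\ge t.$$

**PROOF:** (a) We have
$$w_z(f_s)=\frac{V_s(e^zX_s)-V_s(X_s)}{X_sV_s'(X_s)}.$$
By (1), the numerator is a $P$-supermartingale. The denominator is proportional to the density of $Q$. This proves the first claim.

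A supermartingale $W$ with values in $[0,1]$ satisfies $E\sum(W_{s+1}-W_s)^2\le3$, since
$$(W_{s+1}-W_s)^2=W_{s+1}^2-W_s^2+2W_s(W_s-W_{s+1}).$$
Apply this after rescaling, sum over $k$, and use $\rho_i\ge e^{-B}$.

(b) In outcome $i$, $u$ is multiplied by $r_i'/r_i$. By (5), $v$ is multiplied by $\rho_i'r_i/(\rho_ir_i')$. Now apply (3) to each of the two gamblers.

(c) By the maximal inequality, with probability at least $1-2/\lambda$ we have $u_s\le\lambda e^z$ and $v_s\le\lambda v_t$ for all $s$. On this event,
$$\psi_s(e^z)\le\lambda^{1-\eta_-}\psi_s(\lambda e^z)\le\lambda^{1-\eta_-}v_s\le\lambda^{\Gamma}\psi_t(e^z).\qquad■$$

**THEOREM 2:** For each $\varepsilon$ and $L$, $E^QN$ is bounded by a constant that does not depend on $n$, on $U\in\mathcal U(I)$, or on the initial wealth.

**PROOF:** Consider the positions reachable from $(t,y)$ in fewer than $L$ rounds. Their bets and defects are continuous functions of the profile of $V_{t+L}$ at $y$. If all these defects vanish, then all the profiles involved coincide, and by Lemma 3 all the bets equal one $R(\eta)$.

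Failure of $(\varepsilon,L)$-myopia is a closed condition. By compactness, it forces the sum of these defects to be at least some $\delta(\varepsilon,L)>0$. Each of the positions is reached with $Q$-probability at least $e^{-BL}$. Therefore
$$E^QN\le L+L\delta^{-1}e^{BL}\,E^Q\sum_s\Delta_s,$$
and Lemma 4(a) applies. ■

The laws $P$ and $Q$ typically become singular as $n$ grows. The next section shows that Theorem 2 can fail completely under $P$.

## 4. NONMYOPIC OPTIMAL POLICY IN A TRAP

**THEOREM 3:** Let $(\eta_1,\eta_2)$ be a trap in $I$. Write $a_j=a(\eta_j)$ and $\sigma=\sigma(\eta_1,\eta_2)$, and let
$$U(x)=\frac{x^{\eta_1}}{\eta_1}+\frac{x^{\eta_2}}{\eta_2}.$$
Suppose that the initial log wealth is $\xi n+o(n)$, where $-a_1<\xi<-a_2$. Put
$$Z_t=y_t+(n-t)\sigma,\qquad \tau=\max\Big\{\frac{\xi+\sigma}{\sigma-a_2},\ \frac{-(\xi+\sigma)}{a_1-\sigma}\Big\}<1.$$

(a) For each $\tau'\in(\tau,1)$ there are $\theta,C'>0$ such that, for large $n$,
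$$Ee^{\theta|Z_t|}\le C'\qquad\text{for }\tau'n\le t\le n.$$
In particular, $\log X_n=Z_n$ is tight.

(b) For all sufficiently small $\varepsilon$, $\ \lim_{L\to\infty}\liminf_{n\to\infty}EN/n\ge1-\tau$.

**PROOF:** Note that $U\in\mathcal U(I)$. Put $W_j=x^{\eta_j}e^{(n-t)\Lambda(\eta_j)}$. For $0<\delta<1$,
$$\max\Big\{\frac{W_1}{\eta_1},\ \delta^{\eta_1}\frac{W_1}{\eta_1}+(1-\delta)^{\eta_2}\frac{W_2}{\eta_2}\Big\}\le V_t(x)\le\frac{W_1}{\eta_1}+\frac{W_2}{\eta_2}.$$
The upper bound maximizes the two terms of $U$ separately. The first lower bound comes from always betting $R(\eta_1)$. The second comes from splitting the wealth into accounts $\delta x$ and $(1-\delta)x$, run with $R(\eta_1)$ and $R(\eta_2)$. This is admissible because $K$ is convex.

Now $W_2/W_1=e^{(\eta_2-\eta_1)z}$, where $z=\log x+(n-t)\sigma$. Hence $V_t/W_1\to1/\eta_1$ as $z\to-\infty$, and $V_t/W_2\to1/\eta_2$ as $z\to+\infty$, uniformly in $n$ and $t$. The rescaled one-stage objective therefore converges uniformly on $\{r\in K:|\log r_i|\le B\}$. Its limit has a unique maximizer, so the optimal bet satisfies, uniformly in $n$ and $t$,
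$$r\to R(\eta_1)\ \text{ as }z\to-\infty,\qquad r\to R(\eta_2)\ \text{ as }z\to+\infty. \tag{6}$$

(a) The increments $\log r_i-\sigma$ of $Z$ are bounded. By (6), their conditional mean tends to $a_2-\sigma<0$ as $Z_t\to+\infty$. Choose $\delta_2\in(0,\sigma-a_2)$ with $\delta_2\tau'>\tau(\sigma-a_2)$. For small $\theta>0$ and a suitable $C'$,
$$Ee^{\theta Z_{t+1}}\le e^{-\theta\delta_2}Ee^{\theta Z_t}+C'.$$
Iteration bounds $Ee^{\theta Z_t}$ by $e^{\theta(Z_0-\delta_2t)}$ plus a constant. The exponent is negative for $t\ge\tau'n$ and large $n$. The same argument applies to $-Z$, since $a_1-\sigma>0$.

(b) Since $a_1\ne a_2$, we can take $\varepsilon$ so small that $|R(\eta_1)-R(\eta_2)|>4\varepsilon$. We may also require that every bet within $3\varepsilon$ of $R(\eta_1)$ has $E\log r\ge(a_1+\sigma)/2$. Fix $M$. We claim that for large $L$, no position with $|Z|\le M$ is $(\varepsilon,L)$-myopic.

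Every bet satisfies $Er^{\eta_1}\ge e^{\Lambda(\eta_1)}$. It therefore has an outcome with
$$\log r_i\le\Lambda(\eta_1)/\eta_1=\sigma(\eta_1,0)<\sigma.$$
Along such outcomes $Z$ falls linearly. By (6), within a bounded number of rounds we reach a bet within $\varepsilon$ of $R(\eta_1)$.

If the position were myopic, all its next $L$ bets would thus be within $3\varepsilon$ of $R(\eta_1)$. Each would have an outcome raising $Z$ by at least $(a_1-\sigma)/2$. Along those outcomes we would reach a bet within $\varepsilon$ of $R(\eta_2)$, contrary to the choice of $\varepsilon$. This proves the claim.

Now apply (a), and let $M\to\infty$ and then $\tau'\downarrow\tau$. ■

**PROPOSITION 1:** Every pair $\eta_1<0<\eta_2<1$ is a trap in some game consisting of a single bet with three outcomes.

**PROOF:** The gambler stakes a fraction $\alpha\in[0,1]$. He loses it with probability $p_1$, wins at odds $\kappa$ with probability $p_2$, and wins at odds $e^\ell$ with probability $p_3$. Assume $p_2\kappa>p_1$, and let $\ell\to\infty$. The first-order condition is
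$$p_1(1-\alpha)^{\eta-1}=p_2\kappa(1+\kappa\alpha)^{\eta-1}+p_3e^\ell(1+e^\ell\alpha)^{\eta-1}.$$

Take $\eta=\eta_1$. Dropping the last term shows that $\alpha$ is bounded away from 0. Also
$$p_1\le p_1(1-\alpha)^{\eta_1}\le e^{\Lambda(\eta_1)}\le1,$$
so $\alpha$ is bounded away from 1. Hence $\Lambda(\eta_1)=O(1)$ and $a_1=p_3\ell+O(1)$.

Take $\eta=\eta_2$. Then $\Lambda(\eta_2)=\eta_2\ell+O(1)$, because every payoff is $O(e^\ell)$ and $\alpha=1$ is available. Keeping only the last term of the first-order condition gives $\log(1-\alpha)\le-\eta_2\ell/(1-\eta_2)+O(1)$. Thus
$$\sigma=\frac{\eta_2}{\eta_2-\eta_1}\,\ell+O(1),\qquad a_2\le\Big(p_3-\frac{p_1\eta_2}{1-\eta_2}\Big)\ell+O(1).$$
Choose $p_3$ slightly larger than $\eta_2/(\eta_2-\eta_1)$, choose $p_1=p_2=(1-p_3)/2$, and choose $\kappa=2$. Then (2) holds for large $\ell$. ■

As an example, take $U(x)=2\sqrt x-1/x$, $(p_1,p_2,p_3)=(\frac12,\frac1{10},\frac25)$, and $\kappa=20$. Up to $O(1)$ terms,
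$$a_1=2\ell/5,\qquad\sigma=\ell/3,\qquad a_2\le-\ell/10.$$
For large $\ell$, Theorem 3 applies with $\xi=0$ and $\tau<4/5$.

From any fixed initial wealth, this gambler opens with bets close to $R(1/2)$, as the classical turnpike theorems suggest. Yet he is trapped for at least the last fifth of the game. His terminal wealth stays of order one, although the game is favorable and arbitrarily long.

## 5. THE $n$-STAGE PROBLEM UNDER THE TRUE PROBABILITY

We now show that traps are the only obstruction to myopia.

### 5.1. Unbounded Horizon

**LEMMA 5:** Let $n=\infty$.

(a) $Q_{t,y}$-almost surely, $f_s$ converges to a profile $f_\infty$ that satisfies (4) with a random exponent $\eta_\infty\in I$. Moreover,
$$y_s/s\to c(\eta_\infty),\qquad g_s(y_s)/s\to\eta_\infty c(\eta_\infty)-\Lambda(\eta_\infty).$$

(b) The laws $\mu_{t,y}$ of $\eta_\infty$ under $Q_{t,y}$ are mutually equivalent as $(t,y)$ varies.

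(c) If $J$ is an interval and $\mu_{t,y}(J)\ge q>0$, then for all $z$,
$$g_t(y+z)-g_t(y)\ge\inf_{\eta\in J}\eta z-C_0-\Gamma\log(4/q).$$

(d) For $\eta\in I$ and $y'=y+\log R_1(\eta)$, the optimal bet at $(t,y)$ satisfies
$$|r-R(\eta)|\le C\big(1-\mu_{t+1,y'}\{\eta\}\big)^{1/2}.$$

**PROOF:** (a) By Lemma 4(a), almost surely each $w_{z_k}(f_s)$ converges and $\Delta_s\to0$. Since $\mathcal F$ is compact, $f_s$ and all the $f_{s+1}^i$ converge to one limit $f_\infty$.

Any limit point of the profiles of $V_{s+1}$ at $y_s$ therefore satisfies the hypothesis of Lemma 3, with $f=f_\infty$. So the bets and weights converge to $R(\eta_\infty)$ and $\rho(\eta_\infty)$. The two limits follow from (5) and the strong law for martingales with bounded increments.

(b) By Lemma 4(b), $u_s$ and $v_s$ have finite limits almost surely. Since $\psi_s(u)\ge u^{\eta_+-1}$ for $u\le1$, we have $u_\infty>0$. Hence $v_\infty=\psi_\infty(u_\infty)>0$ as well.

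The density of $Q_{t,y+z}$ thus has a positive limit $Q_{t,y}$-almost surely, so $Q_{t,y}\ll Q_{t,y+z}$. By symmetry the two laws are equivalent. The two gamblers' limiting profiles differ by a recentering at $\log u_\infty$, so they have the same exponent. Finally, $\mu_{t,y}=\sum_i\rho_i\,\mu_{t+1,y+\log r_i}$, which handles different stages.

(c) Apply Lemma 4(c) with $\lambda=4/q$. The event there meets $\{\eta_\infty\in J\}$ with positive probability, and $f_\infty(z)\ge\eta_\infty z-C_0$.

(d) Write $R=R(\eta)$ and $\delta=1-\mu_{t+1,y'}\{\eta\}$. Fix $i$, and put $u^*=R_i/R_1$ and $v^*=(u^*)^{\eta-1}$. Start two gamblers at stage $t+1$, the first from $y'$, with an arbitrary wealth ratio $u$. Write $\psi=\psi_{t+1}$.

By the equivalence proved in (b), $E^Q[u_\infty v_\infty]=u\psi(u)$. Also $E^Qu_\infty\le u$ and $E^Qv_\infty\le\psi(u)$. Expanding the product gives
$$(u-u^*)(\psi(u)-v^*)\le E^Q\big[(u_\infty-u^*)(\psi_\infty(u_\infty)-v^*)\big].$$
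On $\{\eta_\infty=\eta\}$, (4) gives $\psi_\infty(u^*)=v^*$, so the integrand is nonpositive. It is always at most $C$, because $\psi_\infty$ is decreasing and $\psi_\infty(u)\le u^{\eta_+-1}$ for $u\ge1$. The left side is therefore at most $C\delta$.

The function $\psi$ is uniformly Lipschitz near $u^*$. Taking $u=u^*+\theta(\psi(u^*)-v^*)$, for a small fixed $\theta>0$, yields $|\psi(u^*)-v^*|\le C\sqrt\delta$.

Let $x=e^y$, and rescale $V=V_{t+1}$ so that $V'(xR_1)=R_1^{\eta-1}$. We have shown that $V'(xR_i)=R_i^{\eta-1}+O(\sqrt\delta)$ for all $i$. The function $u\mapsto V'(xu)$ has difference quotients at most $-1/C$ on $[e^{-B},e^B]$. Using (3), first for $r$ and then for $R$, we obtain
$$\frac{|r-R|^2}{C}\le E\big[(V'(xr)-V'(xR))(R-r)\big]\le E\big[V'(xR)(r-R)\big]\le C\sqrt\delta\,|r-R|.\qquad■$$

### 5.2. Stationary Regimes

The *outlook* at $(t,y)$ is the sequence $\mathbf G=(G_0,G_1,\dots)$ of the profiles of $V_t,V_{t+1},\dots$ at $y$. When $n$ is finite we put $V_s=U$ for $s>n$. Outlooks lie in the compact space $\mathcal F^{\mathbb N}$.

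The current bet $r$ is determined by $G_1$. Outcome $i$ deletes $G_0$ and recenters the other profiles at $\log r_i$. These maps are continuous, so they define a Feller Markov chain on $\mathcal F^{\mathbb N}$, with transition probabilities $p_i$.

Let $\mathcal E$ be the closed invariant set on which each $G_k$ is obtained from $G_{k+1}$ by $T$. Since $T$ commutes with positive affine changes of utility, each element of $\mathcal E$ is the outlook at $(0,0)$ of a solution with $n=\infty$.

**PROPOSITION 2:** Let $\nu$ be an ergodic invariant law on $\mathcal E$. Then one of the following holds.

(i) There is $\eta\in I$ such that, $\nu$-almost surely, the bet at every position is $R(\eta)$.

(ii) There is a trap $(\eta_1,\eta_2)$ in $I$ such that, $\nu$-almost surely, $G_0(z)-\max\{\eta_1z,\eta_2z\}$ is bounded below.

**PROOF:** Run the stationary chain under $P$. The ergodic theorem, the martingale strong law, and (5) give constants $\bar y$ and $\bar g$ such that, almost surely,
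$$y_t/t\to\bar y,\qquad g_t(y_t)/t\to\bar g.$$

*Step 1 [At most two exponents occur].* The measure $\mu_{t,y_t}$ is a function of the current outlook. By Poincaré recurrence, almost every path has the following property. For each open interval $J$ with rational endpoints and $\mu_{0,0}(J)>0$, there is $q>0$ such that $\mu_{t,y_t}(J)\ge q$ infinitely often.

Fix such a path and such an interval. By Lemma 5(a) and Lévy's zero–one law under $Q_{0,0}$, there is a second path $\tilde y_t$, with exponent $\eta\in J$, that obeys the limits in Lemma 5(a) and has $\mu_{t,\tilde y_t}(J)\to1$. Apply Lemma 5(c) at both $y_t$ and $\tilde y_t$. For infinitely many $t$,
$$|g_t(\tilde y_t)-g_t(y_t)-\eta(\tilde y_t-y_t)|\le|J|\,|\tilde y_t-y_t|+O(1).$$
Dividing by $t$ gives $|\eta\bar y-\Lambda(\eta)-\bar g|\le2B|J|$. Shrinking $J$, we find that every point of the support of $\mu_{0,0}$ solves
$$\eta\bar y-\Lambda(\eta)=\bar g. \tag{7}$$
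By Lemma 2, this equation has at most two solutions.

By Lemma 5(b), the support is the same at all positions. By ergodicity it is nonrandom. If it is a single point, Lemma 5(d) gives (i).

Assume from now on that it is $\{\eta_1,\eta_2\}$, with $\eta_1<\eta_2$, and write $\sigma=\sigma(\eta_1,\eta_2)$. Lemma 5(c) gives the lower bound in (ii). It remains to prove (2).

*Step 2 [The boundary between the exponents is a straight line].* For $j=1,2$ define
$$A_t^j=\inf_y\{g_t(y)-\eta_jy\}+t\Lambda(\eta_j),\qquad D^j(t,y)=g_t(y)-\eta_jy+t\Lambda(\eta_j)-A^j_t.$$
By Lemma 5(c) these are finite, and
$$0\le D^j(t,y)\le C_0+\Gamma\log\big(4/\mu_{t,y}\{\eta_j\}\big). \tag{8}$$
The number $D^j(t,y_t)$ is a function of the current outlook. The differences
$$A_t^j-A^j_{t+1}=D^j(t+1,y_{t+1})-D^j(t,y_t)-\big[g_{t+1}(y_{t+1})-g_t(y_t)-\eta_j(y_{t+1}-y_t)+\Lambda(\eta_j)\big]$$
therefore form a stationary sequence. They are nonnegative by Lemma 1(c). By (7), their averages tend to zero in probability. Hence they vanish almost surely.

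It follows that
$$Z(t,y):=\frac{D^1(t,y)-D^2(t,y)}{\eta_2-\eta_1}=y-\sigma t-z_0,$$
where $z_0$ depends only on the initial outlook. So $Z_t=Z(t,y_t)$ is stationary and has increments $\log r_i-\sigma$.

*Step 3 [Away from the line, the bets are nearly myopic].* We have $D^2\ge-(\eta_2-\eta_1)Z$ and $D^1\ge(\eta_2-\eta_1)Z$. Put $\beta=(\eta_2-\eta_1)/(2\Gamma)$. Then (8) and Lemma 5(d) give, at every position,
$$|r-R(\eta_1)|\le Ce^{\beta Z},\qquad|r-R(\eta_2)|\le Ce^{-\beta Z}. \tag{9}$$

The stationary law of $Z$ is unbounded in both directions. Indeed, along a $Q$-typical path with exponent $\eta_j$, we have $Z_t/t\to c(\eta_j)-\sigma$. By Lemma 2 this limit is negative for $j=1$ and positive for $j=2$. Every finite piece of such a path has positive $P$-probability.

*Step 4 [Stationarity forces a trap].* Suppose that $a(\eta_1)\le\sigma$. Let $F(z)=-z+e^{\beta z/2}$. By (9), as $Z_t\to-\infty$ the conditional mean of $F(Z_{t+1})-F(Z_t)$ is
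$$\sigma-a(\eta_1)+e^{\beta Z_t/2}\Big(Ee^{\beta(\log R(\eta_1)-\sigma)/2}-1\Big)+O(e^{\beta Z_t}).$$
If $a(\eta_1)<\sigma$, this is positive for sufficiently negative $Z_t$. The same is true if $a(\eta_1)=\sigma$. In that case the bracket is positive by Jensen's inequality, because $R(\eta_1)$ is not constant.

Let $\Phi(z)=(F(z)-M)^+$ for $z\le0$, and $\Phi(z)=0$ for $z>0$. For large $M$, the function $\Phi$ is Lipschitz. The conditional mean increment of $\Phi(Z_t)$ is nonnegative where $\Phi(Z_t)=0$. It is strictly positive where $\Phi(Z_t)>0$, and by Step 3 this event has positive probability.

But a stationary sequence with bounded increments has mean increment zero, as truncation and dominated convergence show. This contradiction proves $a(\eta_1)>\sigma$.

The same argument applied to $-Z$ proves $a(\eta_2)<\sigma$. ■

### 5.3. The Dichotomy

Let $\mathcal A(I)$ consist of the $U\in\mathcal U(I)$ for which $xU'(x)$ is quasiconcave. For smooth $U$, this means that relative risk aversion does not pass from above 1 to below 1 as wealth increases. It includes the shape proposed by Arrow [1] and discussed in [5], in which risk aversion is below 1 at low wealth and above 1 at high wealth.

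For a class $\mathcal V\subset\mathcal U(I)$, put
$$\Theta_{\mathcal V}(\varepsilon,L)=\limsup_{n\to\infty}\ \sup_{U\in\mathcal V,\ x>0}\ \frac{EN}{n},$$
where $x$ is the initial wealth and the expectation is under the true probability.

**THEOREM 4:** For every game and every compact interval $I\subset(-\infty,1)$, the following hold.

| Case | Hypothesis | Class $\mathcal V$ | Conclusion |
|---|---|---|---|
| 1 | $I$ contains no trap | $\mathcal U(I)$ | $\Theta_{\mathcal V}(\varepsilon,L)=0$ for all $\varepsilon,L$ |
| 2 | $I$ contains a trap | $\mathcal U(I)$ | $\lim_{L\to\infty}\Theta_{\mathcal V}(\varepsilon,L)=1$ for all small $\varepsilon$ |
| 3 | none | $\mathcal A(I)$ | $\Theta_{\mathcal V}(\varepsilon,L)=0$ for all $\varepsilon,L$ |

**PROOF:**

*Case 1 [No trap].* Take any sequence of problems with horizons $n\to\infty$. For each problem, average over $t<n$ the law of the outlook at $(t,y_t)$. Pass to a subsequence along which these averages converge weakly to a law $\nu$.

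One step of the chain changes an average by at most $2/n$ in total variation. Since the chain is Feller, $\nu$ is invariant. The relation between $G_k$ and $G_{k+1}$ that defines $\mathcal E$ holds whenever $t+k<n$. Hence $\nu(\mathcal E)=1$.

The outlooks that are not $(\varepsilon,L)$-myopic form a closed set $\mathcal N$. Along the subsequence, therefore,
$$\limsup EN/n\le\nu(\mathcal N).$$
Every ergodic component of $\nu$ satisfies alternative (i) of Proposition 2. Thus $\nu(\mathcal N)=0$.

*Case 2 [A trap].* Apply Theorem 3(b) with $\xi=-\sigma$, for which $\tau=0$.

*Case 3 [Quasiconcave $xU'(x)$].* Construct $\nu$ as in Case 1. It suffices to show that components of type (ii) have total weight zero. Suppose they do not.

A trap has $\eta_1<0<\eta_2$. So there is $\delta\in(0,1)$ such that, for all large $k$, the open set
$$\{G_0(k)>\delta k,\ G_0(-k)>\delta k\}$$
has positive $\nu$-measure. Fix such a $k$ with $\Gamma\log4+C_0+1\le\delta k/2$.

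The approximating problems then contain positions in this set with arbitrarily many rounds remaining. After relabeling stages, we obtain problems with $U\in\mathcal A(I)$, arbitrarily large $n$, and a point $y$ such that
$$g_0(y\pm k)>g_0(y)+\delta k.$$

Put $\varepsilon'=\big(c(\delta/2)-c(-\delta/2)\big)/5$, which is positive by Lemma 2. By Lemma 3 and compactness, there is $\delta'>0$ with the following property. Whenever $\Delta_s<\delta'$, some $\eta\in I$ satisfies
$$|f_s(\pm k)\mp\eta k|\le C_0+1,\qquad\Big|\sum_i\rho_i\log r_i-c(\eta)\Big|\le\varepsilon'. \tag{10}$$

Start a gambler at $(0,y-k)$, so that $f_0(k)<-\delta k$. By Lemma 4(c), with $Q$-probability at least $1/2$,
$$f_s(k)\le-\delta k+\Gamma\log4\qquad\text{for all }s\le n.$$
On this event, every $\eta$ satisfying (10) is at most $-\delta/2$. The $Q$-drift of $y_s$ is therefore at most $c(-\delta/2)+\varepsilon'$, except at stages with $\Delta_s\ge\delta'$.

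By Lemma 4(a), the number of such stages has bounded mean. The martingale part of $y_n$ has variance $O(n)$. For large $n$, there is consequently a path with
$$y_n\le y+n\big(c(-\delta/2)+2\varepsilon'\big),\qquad g_n(y_n+k)<g_n(y_n).$$
Starting instead at $(0,y+k)$ gives a path with
$$y'_n\ge y+n\big(c(\delta/2)-2\varepsilon'\big),\qquad g_n(y_n'-k)<g_n(y_n').$$
For large $n$ we have $y_n'-y_n\ge n\varepsilon'>2k$. So $g_n$ first falls and later rises. This contradicts the quasiconcavity of $xU'(x)$. ■

Combining Theorem 4 with Lemma 2 and Proposition 1 gives two consequences. Case 1 applies to every complete game, for every $I$. It applies to *all* games exactly when $0$ is not an interior point of $I$, that is, when the range of risk aversion lies on one side of 1.

## 6. CONCLUDING COMMENTS

For independent rounds with finitely many outcomes, and risk aversion bounded away from zero and infinity, we have determined when every optimal gambler is nearly myopic during almost the whole game. The test (2) involves only one-round problems with power utility. The exponent of the myopic rule may change along the path, which is why regular variation is not needed.

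The test also isolates an effect of incompleteness that the opening bets need not reveal. A fund that maximizes a sum of power utilities is known to act initially for its least risk-averse member [10, Example 2.21]. In a trap, that description can fail for a positive fraction of the horizon.

Theorem 4 gives no rate of convergence, and its necessary condition concerns a class of utilities rather than each individual one. We have also not extended it to $\log(b+x)$ in games with more than two outcomes. It would be of interest to know whether the order $\sqrt n$ in Theorem 1 persists in all games without traps, and whether the trapped process has a unique stationary regime.
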